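# A Short Proof of the Highest-Path Theorem via Convex Hulls and Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a finite connected complex of convex polytopes, and let $f$ be a function that is convex on each cell of $K$. A theorem of Holley, Malitz, and Malitz says that among the paths in $K$ between two given vertices, one that maximizes the lowest value of $f$ can be found along the edges. We give a short proof that uses no induction on dimension, no deformation of paths, and no continuity of $f$. If low points block every route along the edges, then their convex hulls, taken cell by cell, block every route whatsoever. One application of the separation theorem shows this. The grid reduction for hierarchical clustering with $L_1$ light sources follows.

## 1. Introduction

### 1.1. Clustering and Highest Paths

One way to cluster a finite data set is to build a function $f$ that peaks at the data, and to group two points at level $m$ when they lie in the same connected component of $\{z : f(z) \ge m\}$. Holley, Malitz, and Malitz [5] showed that when $f$ is a sum of $L_1$ light sources, these groups can be read off the edges of a finite grid. The reason is their main convexity result [5, Theorem 3.3], which we call the *highest-path theorem*. For a continuous function that is convex on each cell of a finite connected complex of polytopes, it says that any two vertices are joined by a path of edges that is as high as any path between them.

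We know of two earlier proofs, and both push a given path onto the edges. In [5] a highest path is projected radially onto the boundary of a cell and cut into pieces lying in facets. An auxiliary lemma moves the ends of the pieces to vertices, and induction on dimension is applied to each piece. Gorban [4, Section 2], in work with older roots in chemical thermodynamics, treats a single polytope from which an arbitrary convex set has been removed. He too transforms the path repeatedly, projecting it into skeleta of decreasing dimension.

The aim of this note is to replace these deformations with one lemma about convex hulls of finite sets. The resulting proof treats all dimensions and all cells at once, and the only property of a path that it uses is connectedness. It yields Theorems 3.2, 3.3, and 3.4 of [5] in full.

Several ingredients are borrowed. Certifying a highest path in a graph by a cut is classical bottleneck duality (see [3]). Climbing along edges inside a half-space is the idea behind Balinski's theorem [1]. Convexity of a union of two polytopes is tested on segments between them in [2]. Closest to our argument, Gorban [4] uses convex hulls of vertices and of points on edges to describe the components left after removing a convex set, having first proved the result on paths. Our contribution is to show directly that such hulls separate, so that the deformation argument can be dropped.

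Section 2 fixes terminology and describes the idea. Section 3 contains the proofs. Section 4 compares the argument with the original one, and Section 5 states an open problem.

## 2. Proof Description

A *polytope* is a closed bounded convex polyhedron in $R^d$. A *complex* $K$ is a finite family of polytopes, called *cells*, any two of which are disjoint or meet in a common face. We also write $K$ for the union of the cells. The vertices and edges of $K$ are those of its cells. A vertex of $K$ that lies in a cell is therefore a vertex of that cell.

Convex functions may take the value $+\infty$. The *altitude* of a path is the infimum of $f$ along it. A path from $s$ to $t$ is *highest* if no path from $s$ to $t$ has greater altitude. An *edge-path* consists of finitely many whole edges, or of a single vertex.

Suppose that every edge-path from $s$ to $t$ dips below $m$. Color a vertex red if it can be reached from $s$ along edges without such a dip, and blue otherwise. On each red–blue edge, mark a point where $f<m$. In each cell, $f<m$ holds throughout the convex hull of the marks, and we show that this hull is a wall between the two colors.

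For example, color the corners of a square alternately and mark the midpoints of its sides. The marks span a diamond. Adding the red corners gives one hexagon, and adding the blue corners gives another. The hexagons cover the square and overlap exactly in the diamond. Lemma 3.1 says that this is what always happens.

We use two textbook facts.

**(F1)** *Given two disjoint compact convex sets, some affine function is positive on the first and negative on the second.* (If one set is empty, a constant will do.)

**(F2)** *If $u,v$ are vertices of a polytope $B$ and $\ell$ is an affine function with $\ell(v)>\ell(u)$, then $B$ has an edge $uw$ with $\ell(w)>\ell(u)$.*

Fact (F2) is the pivot step of the simplex method (see [6, Section 3.2]). To recall why it holds, take a hyperplane $H$ strictly separating $u$ from the other vertices. The vertices of $B\cap H$ lie on the edges at $u$. Since $\ell>\ell(u)$ where the segment $uv$ crosses $H$, we have $\ell>\ell(u)$ at one of these vertices, and its edge is the one required. For a box, the only case needed for the grid, one simply changes a single coordinate of $u$.

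## 3. Convex Hulls, Convex Functions, and Highest Paths

**Lemma 3.1.** *Color each vertex of a polytope $B$ red or blue. Let $M\subseteq B$ be a finite set that meets every red–blue edge, and put*

$$S=\operatorname{conv}(M\cup\{\text{red vertices}\}),\qquad T=\operatorname{conv}(M\cup\{\text{blue vertices}\}).$$

*Then $S\cap T=\operatorname{conv}M$ and $S\cup T=B$.*

*Proof.* We claim that every segment $xy$ with $x\in S$ and $y\in T$ meets $\operatorname{conv}M$. If not, (F1) gives an affine function $\ell$ that is positive at $x$ and $y$ and negative on $M$. After a small perturbation, $\ell$ also takes distinct values at the vertices of $B$. Since $x\in S$ and $y\in T$, it is positive at some red vertex and at some blue vertex. Let $u$ and $v$ be the red and the blue vertex with the largest values of $\ell$. By symmetry, assume $0<\ell(u)<\ell(v)$. By (F2) there is an edge $uw$ with $\ell(w)>\ell(u)$, and $w$ is blue by the choice of $u$. This edge meets $M$, yet $\ell$ is positive all along it. The contradiction proves the claim.

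Clearly $\operatorname{conv}M\subseteq S\cap T$, and the claim with $x=y$ gives equality. The claim also splits every segment from $S$ to $T$ into a segment in $S$ and a segment in $T$. Hence $S\cup T$ is convex. It contains every vertex of $B$, so it equals $B$. $\square$

**Theorem 3.1.** *Let $K$ be a complex, let $f\colon K\to(-\infty,\infty]$ be convex on each cell, and let $s,t$ be vertices of $K$.*

(a) *Let $m\in[-\infty,\infty]$. If $f\ge m$ on a connected set $P\subseteq K$ containing $s$ and $t$, then $f\ge m$ on some edge-path from $s$ to $t$.*

(b) *If $K$ is connected, then some edge-path from $s$ to $t$ is a highest path in $K$.*

*Proof.* (a) Color a vertex red if it is joined to $s$ by an edge-path on which $f\ge m$, and blue otherwise. Then $s$ is red. Suppose that $t$ is blue. Every red–blue edge contains a point where $f<m$, since otherwise both ends would be red. Mark one such point on each of these edges.

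For each cell $B$, let $S_B$ and $T_B$ be the hulls of Lemma 3.1, with $M$ the set of marks lying in $B$. The closed sets $\bigcup_B S_B$ and $\bigcup_B T_B$ cover $K$, and they contain $s$ and $t$, respectively. Since $P$ is connected, some $z\in P$ lies in both, say $z\in S_B\cap T_{B'}$.

Write $z$ as a convex combination, with positive weights, of red vertices and marks in $B$. Since $z$ lies in the face $B\cap B'$ of $B$, so do all these points. Thus $z\in S_{B'}\cap T_{B'}$. By Lemma 3.1, $z$ is a convex combination of marks in $B'$. Convexity of $f$ on $B'$ gives $f(z)<m$, contradicting $z\in P$.

(b) Part (a), with $P=K$ and $m=-\infty$, shows that there is an edge-path from $s$ to $t$. Among the finitely many that repeat no vertex, choose one of greatest altitude. It is at least as high as every edge-path from $s$ to $t$, and therefore, by (a), as every path from $s$ to $t$. $\square$

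Part (b) contains Theorem 3.3 of [5], and the case of a single cell is their Theorem 3.2.

We turn to clustering. Let $A=\{p_1,\dots,p_n\}\subset R^d$. Let $h$ be a decreasing convex function on $(0,\infty)$ that tends to infinity at $0$, and set $h(0)=\infty$. The *combined luminosity* is

$$f(z)=\sum_{i=1}^n h(|z-p_i|_1).$$

The hyperplanes $z^k=p_i^k$ cut the smallest axis-parallel box containing $A$ into a complex of boxes, the *grid* $G(A)$. The next result contains Theorem 3.4 of [5], and the first paragraph of its proof is the observation made there.

**Theorem 3.2.** *The combined luminosity $f$ is convex on each cell of $G(A)$. Two data points lie in the same connected component of $\{z\in R^d: f(z)\ge m\}$ iff they are joined by an edge-path of $G(A)$ on which $f\ge m$. Any two data points are joined by an edge-path of $G(A)$ that is a highest path in $R^d$.*

*Proof.* No difference $z^k-p_i^k$ changes sign within a cell, so each $|z-p_i|_1$ is affine there. Since $h$ is convex on $[0,\infty)$, each term of $f$ is convex on the cell, and so is their sum.

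Let $\pi$ move each coordinate $z^k$ to the nearest point of $[\min_i p_i^k,\ \max_i p_i^k]$. This map is continuous, sends $R^d$ onto $G(A)$, and fixes $A$. It increases no $|z^k-p_i^k|$, so $f(\pi(z))\ge f(z)$. Thus if $f\ge m$ on a connected set $P\subseteq R^d$ containing two data points, Theorem 3.1(a) applies to $\pi(P)$ and joins them by an edge-path on which $f\ge m$. The converse is immediate. Likewise, $\pi$ takes each path between the two points to a path in $G(A)$ that is at least as high, so the edge-path of Theorem 3.1(b) is highest in $R^d$. $\square$

## 4. Comparison and an Example

The original argument has four stages: radial projection in a convex body [5, Theorem 3.1], a lemma for moving a point to a vertex, an induction over faces, and an adaptation of that induction to complexes. The second and fourth are left to the reader. It also takes for granted that a highest path exists, and that a boundary path can be cut into finitely many pieces lying in facets. The latter needs an additional argument, because a continuous curve may pass between two facets infinitely often.

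None of these steps occurs above, since no path is ever modified. The existence of a highest path is a conclusion. Theorem 3.2 also deals directly with connected components, which are what define the clusters, so they need not be identified with path components. Finally, convexity of $f$ enters Theorem 3.1 only in the last line of part (a). The theorem therefore holds whenever each set $\{z: f(z)<m\}$ meets each cell in a convex set.

We have neither used nor reproved the auxiliary Theorem 3.1 of [5], which asserts that two boundary points of a convex body are joined by a highest path lying in the boundary. For general convex bodies, that statement needs the existence of a highest path as a hypothesis, as the following example shows.

### 4.1. Example

Let $B$ be the unit ball in $R^3$. Let $Z\subset\partial B$ be a copy of the closed topologist's sine curve, and take $s,t$ in different path components of $Z$. Like every closed set, $Z$ is the zero set of a smooth function $\varphi\ge0$ on $R^3$. For large $\lambda>0$, the function

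$$f(z)=\lambda(|z|_2^2-1)-\varphi(z)$$

has positive definite Hessian on $B$, and so is convex there. It vanishes on $Z$ and is negative on the rest of $B$. Every path in $B$ from $s$ to $t$ leaves $Z$, and thus has negative altitude.

On the other hand, for each $\varepsilon>0$ the set $\{z\in B: f(z)>-\varepsilon\}$ is open in $B$, and so are its path components. The connected set $Z$ lies in one of them. Hence there are paths from $s$ to $t$ with altitude arbitrarily close to $0$, and none is highest.

## 5. An Open Problem

The proof does not improve the running time of the clustering algorithm in [5], but it suggests a question related to the first open problem there. The colored vertices and the marks certify that two data points lie in different clusters at level $m$, and this certificate may be exponentially large in $d$. For binary data, $h(y)=1/y$, and rational $m$, is there always a certificate that has polynomial size and can be checked in polynomial time?
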